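# Hyperspectral Super-Resolution: The Price of Nonnegative Block-Term Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled nonnegative block-term decomposition (BTD) approach to hyperspectral super-resolution writes each abundance map as a product of two thin nonnegative matrices. Smoothness motivates the low rank, and physics motivates the signs. However, a nonnegative low-rank matrix need not have thin nonnegative factors, so it is unclear how much accuracy the sign constraints give up. In this work, we show that they cost nothing in worst-case rate under the linear mixture model. For every $k$, one explicit nonnegative matrix with $L$ columns approximates all nonnegative maps of smoothness $k$, with nonnegative coefficients, at the rate $L^{-k}$. This rate is optimal even for signed factors, and there is no logarithmic loss. We then show that spectral variability changes the answer. For an absorption line whose center drifts across the scene, nonnegative tensor models converge faster than every power of their size if and only if a curvature of the drift vanishes. In particular, there is a polynomial cube with an exact six-term signed decomposition whose nonnegative approximations converge only algebraically.

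## 1. Introduction

Hyperspectral super-resolution (HSR) combines a hyperspectral image (HSI), which has many bands and coarse pixels, with a multispectral image (MSI), which has few bands and fine pixels. The two images do not determine the super-resolution image (SRI), so every method relies on a model of the scene. The accuracy of that model limits the accuracy of the method.

Tensor models are attractive because they come with identifiability guarantees. The work in [1] used the canonical polyadic decomposition (CPD). Zhang, Fu, Huang and Wang [2], building on the unmixing model of [3], proposed a coupled nonnegative BTD (CNN-BTD). There, the abundance map of material $r$ is modeled as $\mathbf S_r\approx\mathbf A_r\mathbf B_r^\top$, where $\mathbf A_r,\mathbf B_r\ge\mathbf 0$ have $L$ columns. In their experiment, CNN-BTD outperformed the signed CPD, while adding sign constraints to the CPD made it worse. Later works [4, 5] moved the constraints from the factors to the maps, which makes other priors easier to impose.

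The two kinds of constraint are not equivalent. Physics gives only $\mathbf S_r\ge\mathbf 0$, and smoothness gives an accurate *signed* factorization. The smooth $I\times I$ matrix with entries $(i-j)^2$ has rank three, yet its nonnegative factors need at least $\log_2 I$ columns [6]. This raises the following question: **how much approximation power is lost by requiring the factors of a smooth nonnegative scene to be nonnegative?**

Existing tools leave this open. Hat functions give nonnegative factors with error of order $L^{-2}$, and second order is the classical limit of positive linear schemes [7]. The reflection construction of Ben-Tal and Nemirovski [8] and its descendants [9, 10] treat polynomial columns, with a logarithmic overhead. General studies of approximate nonnegative rank [11, 12] give bounds in terms of norms and do not use smoothness.

In this work, we answer the question in two settings. For abundance maps, we show that nonnegative factors attain the optimal signed rate at every integer order of smoothness. The key is to split a nonnegative vector into *nonnegative* polynomial pieces whose sizes decay geometrically across scales. For a cube containing a drifting absorption line, we give a necessary and sufficient condition for rapid nonnegative approximation. To our knowledge, neither result has appeared before.

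## 2. Preliminaries and Prior Work

### 2.1. Tensor Models and Notation

A BTD in rank-$(L,L,1)$ terms has the form
$$\underline{\mathbf X}=\sum_{r=1}^R(\mathbf A_r\mathbf B_r^\top)\circ\mathbf c_r,\qquad \mathbf A_r\in\mathbb R^{I\times L},\quad \mathbf B_r\in\mathbb R^{J\times L},$$
where $\circ$ is the outer product. The CPD is the case $L=1$. We call a decomposition nonnegative if all its factors are nonnegative. A nonnegative BTD is thus also a nonnegative CPD with $F=RL$ terms.

We write $\|\cdot\|_p$ for the entrywise $\ell^p$ norm of an array, or the $L^p$ norm of a function. The vertical difference is $(\Delta\mathbf S)(i,j)=\mathbf S(i+1,j)-\mathbf S(i,j)$, without wrap-around. An empty array has norm zero. The letter $C$ denotes constants that may change from line to line.

### 2.2. Nonnegative Factors for Polynomial Columns

The closest earlier result concerns cyclic polytopes. In matrix language, it reads as follows.

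**Theorem 1** [10]. *Let $2\le d<I$, and let every column of $\mathbf S\in\mathbb R_+^{I\times J}$ be a polynomial of degree at most $d$ in the row index. Then $\mathbf S=\mathbf A\mathbf B^\top$, where $\mathbf A,\mathbf B\ge\mathbf 0$ have at most $2(2\lfloor\log_2(I-1)\rfloor+2)^{\lfloor d/2\rfloor}$ columns.*

One could approximate a smooth map by nonnegative piecewise polynomials and apply Theorem 1 to each piece. This multiplies the rank by a power of a logarithm, and the power grows with the order of approximation. We will reuse the construction of [10], but remove this overhead.

## 3. Signal Model and Background

Under the linear mixture model (LMM), the SRI is
$$\underline{\mathbf Y}_S=\sum_{r=1}^R\mathbf S_r\circ\mathbf c_r,\qquad \mathbf S_r\in\mathbb R_+^{I\times J},\quad\mathbf c_r\ge\mathbf 0. \tag{1}$$
We make no rank assumption on the maps $\mathbf S_r$. The observations are $\underline{\mathbf Y}_H=\underline{\mathbf Y}_S\times_1\mathbf P_1\times_2\mathbf P_2$ and $\underline{\mathbf Y}_M=\underline{\mathbf Y}_S\times_3\mathbf P_3$, where $\times_i$ is the mode-$i$ product and the $\mathbf P_i$ are known degradation matrices. The CNN-BTD criterion of [2] is
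$$\min_{\underline{\mathbf X}}\ \|\underline{\mathbf Y}_H-\underline{\mathbf X}\times_1\mathbf P_1\times_2\mathbf P_2\|_2^2+\|\underline{\mathbf Y}_M-\underline{\mathbf X}\times_3\mathbf P_3\|_2^2, \tag{2}$$
where $\underline{\mathbf X}$ ranges over the nonnegative BTDs with parameters $(R,L)$.

Our subject is the distance from the SRI to this feasible set. No solver for (2) can have a smaller reconstruction error, even without noise.

## 4. Proposed Approach

The difficulty lies at the zeros of a map. A nonnegative term cannot be cancelled, so it must be small wherever the material is absent. We deal with this by always approximating from below.

### 4.1. Approximability

Fix an integer $k\ge3$ and let $m=\lfloor(k-1)/2\rfloor$. Lower orders are covered by the classical positive schemes.

**Theorem 2.** *There are constants $C,\alpha>0$, depending only on $k$, with the following property. For all $I$ and $L$, put*
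$$\varepsilon_p(\mathbf S)=(I/L)^k\,\|\Delta^k\mathbf S\|_p+e^{-\alpha L^{1/m}}\|\mathbf S\|_p .$$
*There is a matrix $\mathbf A\in\mathbb R_+^{I\times L}$, depending only on $(I,L,k)$, such that:*

*(a) For every $\mathbf S\in\mathbb R_+^{I\times J}$ there is $\mathbf B\ge\mathbf 0$ with $\mathbf A\mathbf B^\top\le\mathbf S$ and*
$$\|\mathbf S-\mathbf A\mathbf B^\top\|_p\le C\,\varepsilon_p(\mathbf S)\qquad\text{for all }1\le p\le\infty .$$

*(b) If $\mathbf S_1,\dots,\mathbf S_R\ge\mathbf 0$ sum to $\mathbf 1\mathbf 1^\top$, there are $\mathbf B_r\ge\mathbf 0$ with $\sum_r\mathbf A\mathbf B_r^\top=\mathbf 1\mathbf 1^\top$ and*
$$\max_r\|\mathbf S_r-\mathbf A\mathbf B_r^\top\|_\infty\le C\sum_r\varepsilon_\infty(\mathbf S_r).$$

The proof is in Appendix A. Suppose that $\mathbf S$ samples a nonnegative function with $k$ bounded vertical derivatives. Then $I^k\|\Delta^k\mathbf S\|_\infty$ is bounded, so the error per pixel is $O(L^{-k})$ at every image size. The map may vanish on an arbitrary set, and no horizontal smoothness is needed. Part (a) never places a material where it is absent, while part (b) keeps the sum-to-one constraint exactly.

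**Corollary 1.** *Under (1), Problem (2) has a feasible point $\underline{\mathbf X}$, with the true endmembers, such that*
$$\|\underline{\mathbf Y}_S-\underline{\mathbf X}\|_2\le C\sum_{r=1}^R\|\mathbf c_r\|_2\,\varepsilon_2(\mathbf S_r).$$

This follows from part (a) and the triangle inequality. It bounds the modeling error only. Whether a minimizer of (2) is close to the SRI is a separate question of stable identifiability.

### 4.2. Algorithm

We now describe the construction. Let $\mathcal P_n$ be the space of polynomials of degree less than $k$, restricted to $\{0,\dots,n-1\}$. With $d=\lceil\log_2n\rceil$, define the folding maps
$$\xi_0(x)=x,\qquad u_\nu(x)=\xi_{\nu-1}(x)-2^{d-\nu},\qquad \xi_\nu(x)=|u_\nu(x)|\qquad(1\le\nu\le d). \tag{3}$$
Write $u^\pm=\max(\pm u,0)$.

For an integer precision $t\ge1$, the *local dictionary* $\mathcal D(n,t)$ consists of the vectors
$$i\mapsto \ell(i)\,u_{\nu_1}^{\pm}(i)\cdots u_{\nu_{m'}}^{\pm}(i).$$
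Here $0\le m'\le m$, each $\nu_\mu\le\min(t,d)$, the signs are arbitrary, and $\ell(i)$ is one of $1$, $i$, $n-1-i$, $i(n-1-i)$. For $n\le k$, we use the unit vectors instead. In both cases $\mathcal D(n,t)$ has at most $Ct^m$ elements, all nonnegative.

Halve the set of rows repeatedly, so that level $j=0,\dots,h$ consists of $2^j$ intervals of nearly equal length. Assign the precisions
$$t_0=\lceil2^{h/m}\rceil,\qquad t_j=k(h-j+1)\quad(1\le j\le h). \tag{4}$$
The matrix $\mathbf A$ contains $\mathcal D(|Q|,t_j)$, extended by zero, for each interval $Q$ of each level $j$. Most intervals lie at the finest levels, where the precision is bounded. This is why no logarithm appears.

> **Algorithm 1: Nonnegative approximation of a column $\mathbf s$**
>
> **Initialization:** $\mathbf e\leftarrow\mathbf s$ and $\tilde{\mathbf s}\leftarrow\mathbf 0$.
>
> **For** $j=0,\dots,h$ and each interval $Q$ of level $j$:
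> 1. Maximize $\mathbf 1^\top\mathbf q$ over $\mathbf q\in\mathcal P_{|Q|}$ with $\mathbf 0\le\mathbf q\le\mathbf e|_Q$.
> 2. Form the minorant $\tilde{\mathbf q}$ of $\mathbf q$ from $\mathcal D(|Q|,t_j)$, as in Lemma 2 of Appendix A.
> 3. Update $\mathbf e|_Q\leftarrow\mathbf e|_Q-\mathbf q$ and $\tilde{\mathbf s}|_Q\leftarrow\tilde{\mathbf s}|_Q+\tilde{\mathbf q}$.
>
> **Output:** $\tilde{\mathbf s}$.

Since $\mathbf A$ does not depend on the data, the error bound for $p=2$ is also attained by a single nonnegative least squares fit of $\mathbf B$.

### 4.3. Scenes with Spectral Variability

We next ask whether smoothness of the whole cube can replace the LMM. We describe a scene at all resolutions by a function $Y\ge0$ on $[0,1]^3$, with position $(x,y)$ and wavelength $z$. Define
$$E_p(F)=\inf\Big\|Y-\sum_{l=1}^Fa_l(x)b_l(y)c_l(z)\Big\|_p,$$
where the infimum is over bounded measurable $a_l,b_l,c_l\ge0$. A lower bound on $E_p(F)$ applies to every nonnegative BTD with $RL\le F$. With signed factors, polynomial approximation makes the error of any $C^\infty$ cube decay faster than every power of $F$.

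Consider a fully absorbing line centered at the wavelength $\phi(x,y)$:
$$Y(x,y,z)=w(x,y,z)\,\big(z-\phi(x,y)\big)^2. \tag{5}$$
We assume that $w$ and $\phi$ are $C^\infty$ up to the boundary, and that $w>0$, $0<\phi<1$ and $\phi_x\phi_y\ne0$ everywhere. For instance, the Gaussian profile $1-e^{-(z-\phi)^2}$ has this form. Let
$$\kappa=\partial_x\partial_y\log|\phi_x/\phi_y| .$$
Up to normalization, $\kappa$ is the Blaschke curvature of the web formed by the level curves of $x$, $y$ and $\phi$.

**Theorem 3.** *Let $Y$ be as in (5), and let $1\le p\le\infty$.*

*(a) If $\kappa\equiv0$, then $E_p(F)=O(F^{-N})$ for every $N$.*

*(b) Otherwise, there is $\beta>0$ such that*
$$E_p(F)\ge\beta\,(F\log F)^{-8-4/p}\qquad\text{for all }F\ge2 .$$

The proof is in Appendix B. The condition $\kappa\equiv0$ says that $\phi$ is a function of a sum $u(x)+v(y)$, which is the exceptional form in the Elekes–Rónyai theorem [13]. Part (b) compares the mass of each term near the zero set with its mass slightly away from it, as in the rectangle bounds of communication complexity [14]. Its analytic input is a trilinear smoothing estimate of the kind established by Bourgain [15] and Christ [16]. We prove the version we need in order to have an explicit exponent.

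In the other direction, every nonnegative $C^\infty$ cube satisfies $E_\infty(RL)=O(R^{-2}+L^{-k})$. To see this, sample the cube on an $I\times I\times R$ grid with $I\ge R$, apply Theorem 2(a) to each slab, and interpolate linearly in each variable. Thus every exponent below $2$ is always attainable in the uniform norm, while exponents above $8$ are not attainable in general.

## 5. Examples

The following examples are analytic; we report no simulations.

**The rate in Theorem 2 is optimal.** Let $I\ge2L$ and $n=\lfloor I/(2L)\rfloor$. Take a smooth function $\psi$ that is positive on $(0,1)$ and zero elsewhere, and set
$$\mathbf S(i,l)=\psi\big((i-\tfrac12)/n-l+1\big),\qquad 1\le i\le I,\quad 1\le l\le2L .$$
The columns are orthogonal, with equal norms of order $\sqrt n$. Hence every matrix of rank $L$ is at distance at least $\|\mathbf S\|_2/\sqrt2$ from $\mathbf S$. Each column of $\Delta^k\mathbf S$ has at most $n+k$ nonzero entries, of size $O(n^{-k})$. Therefore $\varepsilon_2(\mathbf S)\le C\|\mathbf S\|_2$. So even the truncated singular value decomposition improves the bound of Theorem 2(a) by at most a constant factor.

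**The second term of $\varepsilon_p$ cannot be dropped.** The matrix $\mathbf S(i,j)=(i-j)^2$ has $\Delta^k\mathbf S=\mathbf 0$, but it has no exact nonnegative factorization with $L<\log_2I$ [6].

**Two similar cubes behave differently.** Take $w=1$ in (5), and consider
$$\phi_1=\tfrac15(1+x)(1+y),\qquad \phi_2=\tfrac17(1+x)(1+x+y).$$
In both cases $Y=z^2-2\phi z+\phi^2$ is an exact signed BTD with three blocks, of ranks at most $1$, $2$ and $3$. Its CP rank is therefore at most six. For $\phi_1$ we have $\kappa\equiv0$, so nonnegative models converge faster than every power. For $\phi_2$ we have $\kappa=-2/(2+2x+y)^2$, so $E_2(F)\ge\beta(F\log F)^{-10}$.

By piecewise constant extension, the root-mean-square error for $\phi_2$ on an $n\times n\times n$ grid is at least $\beta(F\log F)^{-10}-C/n$. This is an asymptotic statement, and we do not claim that it explains the numerical gap reported in [2].

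## 6. Conclusions

We studied the accuracy lost by constraining the factors of spectral image models to be nonnegative. For smooth abundance maps, the worst-case rate is the same as with signed factors, which supports the modeling step behind CNN-BTD. For a drifting absorption line, the constraints limit convergence to an algebraic rate exactly when the curvature of the drift is not identically zero. Two questions remain: 1) the exact exponent in Theorem 3(b), which we do not claim is sharp; and 2) the best dependence on $k$ of the constants in Theorem 2.

## Appendix A. Proof of Theorem 2

Constants in this appendix depend only on $k$. We first show that a polynomial squeezed between zero and a given vector can have the full order of accuracy.

**Lemma 1.** *Let $\mathbf s\in\mathbb R^n_+$, and let $\mathbf q$ maximize $\mathbf 1^\top\mathbf q$ over $\{\mathbf q\in\mathcal P_n:\mathbf 0\le\mathbf q\le\mathbf s\}$. Then $\|\mathbf s-\mathbf q\|_p\le n^k\|\Delta^k\mathbf s\|_p$ for all $1\le p\le\infty$.*

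*Proof.* The feasible set is compact and contains $\mathbf 0$, so $\mathbf q$ exists. Put $\mathbf e=\mathbf s-\mathbf q$. We may assume $\mathbf e\neq\mathbf 0$, which forces $n>k$.

Let $\Sigma$ be the simplex of probability vectors supported in $\{i:e(i)>0\}$. It is disjoint from $\mathcal P_n$, since otherwise a small multiple of a common element could be added to $\mathbf q$. Strict separation gives a vector $\mathbf y\perp\mathcal P_n$ with $y(i)>0$ whenever $e(i)>0$.

The vector $\mathbf y$ has at least $k$ sign changes. Otherwise a polynomial of degree less than $k$ would match its signs and have a positive inner product with it. So $\mathbf y$ strictly alternates in sign at some indices $i_0<\dots<i_k$. We have $\mathbf e\geq\mathbf 0$, and $e(i)=0$ wherever $y(i)<0$. Hence $\mathbf e$ *weakly alternates* at these indices: its values are alternately $\ge0$ and $\le0$.

If a vector weakly alternates at $r+1$ indices, its difference weakly alternates at $r$ indices. Indeed, each range $i_\nu\le i<i_{\nu+1}$ contains an increment of the required weak sign. Consequently, each $\mathbf v=\Delta^j\mathbf e$ with $0\le j<k$ satisfies $\min\mathbf v\le0\le\max\mathbf v$. It follows that
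$$\|\mathbf v\|_p\le n^{1/p}\|\mathbf v\|_\infty\le n^{1/p}\|\Delta\mathbf v\|_1\le n\|\Delta\mathbf v\|_p .$$
Chaining these $k$ inequalities and using $\Delta^k\mathbf e=\Delta^k\mathbf s$ completes the proof. ∎

The next lemma is a truncated, one-sided version of the construction in [10].

**Lemma 2.** *For all $n,t\ge1$ there is a space $\mathcal V(n,t)\supseteq\mathcal P_n$ of dimension at most $k^2$ with the following property. For each nonnegative $\mathbf q\in\mathcal P_n$, some nonnegative combination $\tilde{\mathbf q}$ of $\mathcal D(n,t)$ satisfies*
$$\tilde{\mathbf q}\in\mathcal V(n,t),\qquad \tilde{\mathbf q}\le\mathbf q,\qquad \|\mathbf q-\tilde{\mathbf q}\|_p\le C4^{-t}\|\mathbf q\|_p\quad(1\le p\le\infty).$$

*Proof.* For $n\le k$, take $\mathcal V=\mathbb R^n$ and $\tilde{\mathbf q}=\mathbf q$. Now let $n>k$ and $\bar t=\min(t,d)$. Let $\mathcal V$ consist of the polynomials of total degree less than $k$ in $(i,\xi_{\bar t}(i))$. By Hölder's inequality, the error bound follows from
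$$0\le q(i)-\tilde q(i)\le C4^{-t}\|\mathbf q\|_1/n\qquad\text{for all }i. \tag{6}$$
Inequality (6) is preserved under nonnegative combinations. So we may assume that $\mathbf q$ spans an extreme ray of the pointed polyhedral cone $\mathcal P_n\cap\mathbb R^n_+$.

Such a $\mathbf q$ has $k-1$ distinct zeros on the grid, all simple. A maximal run of consecutive zeros that avoids both endpoints has even length, because $q$ is positive on both sides of it (Gale's evenness condition). Pairing adjacent zeros gives, up to a positive factor,
$$q(i)=\ell(i)\prod_{\mu=1}^{m'}g_{\tau_\mu}(i),\qquad g_\tau(i)=(i-\tau)^2-\tfrac14 .$$
Here $\ell$ is as in Section 4.2, $\deg\ell+2m'=k-1$, and each $\tau_\mu\in(0,n-1)$ lies in $\mathbb Z+\frac12$.

Apply the identity $(u-v)^2=(|u|-|v|)^2+4(u^+v^-+u^-v^+)$ at each of the first $\bar t$ folds in (3). This gives
$$g_\tau(i)=\underbrace{4\sum_{\nu=1}^{\bar t}\big[u_\nu^+(i)u_\nu^-(\tau)+u_\nu^-(i)u_\nu^+(\tau)\big]}_{\tilde g_\tau(i)}+\Big[\big(\xi_{\bar t}(i)-\xi_{\bar t}(\tau)\big)^2-\tfrac14\Big].$$
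The map $\xi_\nu$ sends $[0,2^d]$ into $[0,2^{d-\nu}]$, and it preserves both $\mathbb Z$ and $\mathbb Z+\frac12$. So the last bracket lies in $[0,4^{d-\bar t}]$, and it vanishes when $\bar t=d$. Thus $0\le g_\tau-\tilde g_\tau\le4^{1-t}n^2$.

Put $\tilde q=\ell\prod_\mu\tilde g_{\tau_\mu}$. This is a nonnegative combination of $\mathcal D(n,t)$. It lies in $\mathcal V$, since the displayed identity makes each $\tilde g_\tau$ quadratic in $(i,\xi_{\bar t}(i))$. As $0\le\tilde g_\tau\le g_\tau\le n^2$, we obtain
$$0\le q-\tilde q\le m4^{1-t}n^{k-1}.$$

To deduce (6), it suffices to show $\|\mathbf q\|_1\ge(n/(8k))^k$. On the grid, $q(i)$ is the product of the distances from $i$ to the zeros. If $n<4k$, the claim follows from $\|\mathbf q\|_1\ge1$. If $n\ge4k$, at most $k(n/(4k)+1)\le n/2$ grid points lie within $n/(8k)$ of a zero. At the other points, $q\ge(n/(8k))^{k-1}$. ∎

**The matrix $\mathbf A$.** For each interval $Q$ of level $j$, choose a basis $\{\mathbf v_\mu\}$ of $\mathcal V(|Q|,t_j)$ that maximizes the absolute determinant subject to $\|\mathbf v_\mu\|_\infty\le1$. By Cramer's rule, the coefficients of any $\mathbf v$ in this basis are at most $\|\mathbf v\|_\infty$ in modulus. Besides $\mathcal D(|Q|,t_j)$, we include in $\mathbf A$ the nonnegative vectors $\mathbf 1_Q$ and $\mathbf 1_Q\pm\mathbf v_\mu$. These are needed only for part (b).

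By (4), the number of columns is at most
$$C\Big(t_0^m+\sum_{j=1}^h2^j(h-j+1)^m\Big)\le C_02^h$$
for some $C_0\ge1$. If $L\ge I$, the theorem holds with the identity matrix padded by zeros. If $L<C_0$, it holds after enlarging $C$: use the approximation $\mathbf 0$ in (a) and the constant maps $1/R$ in (b). Otherwise, take the largest $h\ge0$ with $C_02^h\le L$, and pad $\mathbf A$ with zero columns. Then $L/(2C_0)<2^h\le I$, and the intervals of level $j$ have length at most $2I/2^j$.

**Part (a).** Run Algorithm 1 on a column $\mathbf s$. Let $\mathbf q_j$ and $\tilde{\mathbf q}_j$ be the concatenations of the pieces found at level $j$. Let $\mathbf e_j$ be the residual after that level, with $\mathbf e_{-1}=\mathbf s$.

On each interval of level $j$, the vector $\mathbf e_{j-1}$ differs from $\mathbf s$ by a polynomial of degree less than $k$. Lemma 1, applied on these disjoint intervals, therefore gives
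$$\|\mathbf e_j\|_p\le(2I/2^j)^k\|\Delta^k\mathbf s\|_p .$$
Moreover, $\mathbf 0\le\mathbf q_j\le\mathbf e_{j-1}$. For $j\ge1$, Lemma 2 and (4) yield
$$\|\mathbf q_j-\tilde{\mathbf q}_j\|_p\le C4^{-k(h-j+1)}(4I/2^j)^k\|\Delta^k\mathbf s\|_p=C2^{-k(h-j)}(I/2^h)^k\|\Delta^k\mathbf s\|_p .$$
For $j=0$, the bound is $C4^{-t_0}\|\mathbf s\|_p$. Summing the geometric series, we get
$$\|\mathbf e_h\|_p+\sum_{j=0}^h\|\mathbf q_j-\tilde{\mathbf q}_j\|_p\le C\varepsilon_p(\mathbf s), \tag{7}$$
with $\alpha=(2C_0)^{-1/m}$. Finally,
$$\mathbf s-\tilde{\mathbf s}=\mathbf e_h+\sum_{j=0}^h(\mathbf q_j-\tilde{\mathbf q}_j)\ge\mathbf 0 .$$
This proves (a) for one column. Minkowski's inequality over the columns proves it for $\mathbf S$.

**Part (b).** Take corresponding columns $\mathbf s_r$ of the maps, and add a subscript $r$ to the objects above. The deficit is
$$\mathbf f=\mathbf 1-\sum_r\tilde{\mathbf s}_r=\sum_r\mathbf e_{h,r}+\sum_{j,r}(\mathbf q_{j,r}-\tilde{\mathbf q}_{j,r}).$$
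The first sum on the right equals $\mathbf 1-\sum_{j,r}\mathbf q_{j,r}$, so it is a polynomial of degree less than $k$ on each interval of level $h$. Hence $\mathbf f=\sum_{j=0}^h\mathbf f_j$, where $\mathbf f_j|_Q\in\mathcal V(|Q|,t_j)$ for every interval $Q$ of level $j$. By (7),
$$\eta:=k^2\sum_j\|\mathbf f_j\|_\infty\le C\sum_r\varepsilon_\infty(\mathbf S_r).$$

By the choice of the bases, $\mathbf f_j+k^2\|\mathbf f_j\|_\infty\mathbf 1$ is a nonnegative combination of the vectors $\mathbf 1_Q$ and $\mathbf 1_Q\pm\mathbf v_\mu$. The same is then true of $\mathbf f+\eta\mathbf 1$. So the vectors
$$\hat{\mathbf s}_r=\frac{\tilde{\mathbf s}_r+(\mathbf f+\eta\mathbf 1)/R}{1+\eta}$$
are nonnegative combinations of the columns of $\mathbf A$, and they sum to $\mathbf 1$. Since $\mathbf 0\le\mathbf s_r-\tilde{\mathbf s}_r\le\mathbf f\le\eta\mathbf 1$ and $\mathbf s_r\le\mathbf 1$, we have $\|\hat{\mathbf s}_r-\mathbf s_r\|_\infty\le4\eta$. ∎

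## Appendix B. Proof of Theorem 3

Constants may now depend on $Y$ and $p$. A *term* is a function $a(x)b(y)c(z)$ with nonnegative factors. The product of two terms is again a term.

### B.1. The Flat Case

If $\kappa\equiv0$, then $\phi_x/\phi_y=u'(x)/v'(y)$ for smooth $u,v$ with nonvanishing derivatives. The coordinates $(u,v)$ range over a rectangle, on which $\partial_u\phi=\partial_v\phi\neq0$. Hence $u(x)+v(y)=g(\phi(x,y))$ for a smooth $g$ with $g'\ne0$. Extend $g$ to $[0,1]$ with the same properties. Then
$$Y=\tilde w\,t^2,\qquad t=t_1+t_2+t_3,\qquad \mathbf t=(t_1,t_2,t_3)=(-u(x),-v(y),g(z)),$$
where $\tilde w$ is smooth and positive. After rescaling $u,v,g$, we may assume $|t|\le0.1$.

*The factor $\tilde w$.* Fix $k$ and split $[0,1]^3$ into $n^3$ equal cubes. On each cube, take the Taylor polynomial of degree less than $k$ at a corner. Its coefficients in the cube's tensor-product Bernstein basis of degree $k$ are within $O(1/n)$ of the value of $\tilde w$ at that corner. They are thus positive for large $n$. This gives error $O(n^{-k})$ with $O(n^3)$ terms.

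*The factor $t^2$.* Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. Tile $\mathbb R^3$ by half-open grid cubes of side $1/100$. Call a cube *near* if $\langle t\rangle\le0.1$ somewhere on its closure, and *far* otherwise. Define $P(\mathbf t)=\langle t\rangle^2$ on near cubes and $P(\mathbf t)=1/200$ on far cubes. On a near cube, $\langle t\rangle\le0.13$, so $P$ is a polynomial there and $\langle2t\rangle=2\langle t\rangle$.

The function $D(\mathbf t)=P(\mathbf t)-\frac14P(2\mathbf t)$ has period one in each variable. On each grid cube of side $1/200$, it is a polynomial, and one of the following cases holds throughout that cube.

| Cube of $\mathbf t$ | Cube of $2\mathbf t$ | Value of $D$ |
|---|---|---|
| near | near | $0$ |
| near | far | at least $0.05^2-1/800>0$ |
| far | near | at least $1/200-0.13^2/4>0$ |
| far | far | $3/800$ |

By Bernstein's classical theorem, a polynomial that is positive on a closed box has positive tensor-product Bernstein coefficients in sufficiently high degree. Hence $D$ is a finite sum of products of nonnegative periodic functions of $t_1$, $t_2$ and $t_3$. For $|t|\le0.1$, telescoping gives
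$$t^2=P(\mathbf t)=\sum_{\nu=0}^{M-1}4^{-\nu}D(2^\nu\mathbf t)+O(4^{-M}),$$
which uses $O(M)$ terms.

Take $M=\lceil k\log_2n\rceil$ and multiply the two approximations. We obtain uniform error $O(n^{-k})$ with $O(n^3\log n)$ terms. Since $k$ is arbitrary, part (a) follows. ∎

### B.2. A Smoothing Estimate

Suppose that $\kappa\not\equiv0$, and choose a closed square $\Omega$ on which $\kappa\ne0$. Let $\chi(x,y)=\chi_1(x)\chi_2(y)$ be a product of smooth probability densities, supported in the interior of $\Omega$. The four-point configuration in the next proof also appears in [17].

**Lemma 3.** *Let $0<\delta\le e^{-2}$. Let $a,b$ be measurable complex functions bounded by one, and let $G$ be a smooth complex function with $|G|\le\delta$ and $|G'|\le1$. Then*
$$\Big|\iint a(x)b(y)\,G'(\phi(x,y))\,\chi(x,y)\,dx\,dy\Big|\le C\delta^{1/4}\log^{1/2}(1/\delta).$$

*Proof.* Put $H=G'\circ\phi$. By two applications of the Cauchy–Schwarz inequality, the fourth power of the left side is at most
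$$\Lambda=\int H(x,y)\,\Pi\,X\;dx\,dx'\,dy\,dy',$$
where $\Pi=\overline{H(x',y)}\,\overline{H(x,y')}\,H(x',y')$ and $X=\chi(x,y)\chi(x',y')$.

Let $\rho=\phi_x/\phi_y$ and $W=(x-x')(y-y')$. Consider the vector field
$$V=\frac{\rho(x',y')}{\rho(x,y')}\,\partial_x+\partial_{x'}-\rho(x',y)\,\partial_y-\rho(x',y')\,\partial_{y'} .$$
It annihilates $\phi(x',y)$, $\phi(x,y')$ and $\phi(x',y')$, so $V\Pi=0$. Also,
$$V[\phi(x,y)]=\phi_y(x,y)\,\rho(x',y)\left(\frac{\rho(x,y)\rho(x',y')}{\rho(x,y')\rho(x',y)}-1\right).$$
The fraction equals $e^{W\bar\kappa}$, where $\bar\kappa$ is the mean of $\kappa$ over the rectangle with opposite corners $(x,y)$ and $(x',y')$. Hence $V[\phi(x,y)]=WU$, where $U$ is smooth and nowhere zero on $\Omega\times\Omega$. Furthermore, $V(x-x')=O(|x-x'|)$ and $V(y-y')=O(|y-y'|)$, so $|VW|\le C|W|$.

Since $V[G(\phi(x,y))]=H(x,y)\,WU$, we can write
$$H(x,y)=\frac{\delta^2}{W^2+\delta^2}\,H(x,y)+\frac{W}{W^2+\delta^2}\,\frac{V[G(\phi(x,y))]}{U}.$$
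Insert this into $\Lambda$ and integrate the second part by parts. There are no boundary terms, and $V\Pi=0$. That part therefore equals
$$-\int G(\phi(x,y))\,\Pi\,\operatorname{div}\Big(\frac{W}{W^2+\delta^2}\,\frac XU\,V\Big).$$
The divergence is $O(|W|/(W^2+\delta^2))$, because $|VW|\le C|W|$. Consequently,
$$|\Lambda|\le C\int_{[0,1]^4}\frac{\delta^2+\delta|W|}{W^2+\delta^2}\le C\int_0^1\!\!\int_0^1\min\Big(1,\frac{\delta}{rs}\Big)\,dr\,ds\le C\delta\log^2(1/\delta).\qquad∎$$

### B.3. The Curved Case

**Step 1: Two test measures.** Let $0<w_0\le w\le w_1$. Choose smooth probability densities $\psi_0$ and $\psi_1$, supported in $\{t:t^2\le w_0/(8w_1)\}$ and in $[1,2]$, respectively. For small $\delta>0$ and $i=0,1$, define probability measures on the unit cube by
$$d\mu_i=\chi(x,y)\,\delta^{-1}\psi_i\big((z-\phi(x,y))/\delta\big)\,dx\,dy\,dz .$$
Their densities are at most $C/\delta$. With $\lambda=w_0\delta^2$, we have $Y\le\lambda/8$ on the support of $\mu_0$ and $Y\ge\lambda$ on the support of $\mu_1$.

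Let $\Psi$ be the compactly supported primitive of $\psi_1-\psi_0$. For $|c|\le1$, the smooth function $G(t)=-\int_0^1c(z)\Psi((z-t)/\delta)\,dz$ satisfies $|G|\le3\delta$ and $|G'|\le2$. Integrating first in $z$ and applying Lemma 3 to $G/3$ gives
$$\Big|\int a(x)b(y)c(z)\,d(\mu_1-\mu_0)\Big|\le C\delta^{1/4}\log^{1/2}(1/\delta) \tag{8}$$
for all measurable complex $a,b,c$ bounded by one.

**Step 2: One term must distinguish the measures.** Suppose that a sum of terms $\hat Y=\sum_{l=1}^FT_l$ satisfies
$$\|Y-\hat Y\|_p\le\beta_0\delta^{2+1/p}. \tag{9}$$
Hölder's inequality gives $\int|Y-\hat Y|\,d\mu_i\le(C/\delta)^{1/p}\|Y-\hat Y\|_p\le\lambda/8$, if the constant $\beta_0>0$ is small enough.

The function $\Phi(t)=t/(\lambda+t)$ on $[0,\infty)$ is increasing, subadditive and $\lambda^{-1}$-Lipschitz. It also satisfies $\Phi(t)\le\min(1,t/\lambda)$. Because every $T_l$ is nonnegative,
$$\sum_l\int\Phi(T_l)\,d\mu_1\ge\int\Phi(\hat Y)\,d\mu_1\ge\frac38,\qquad \sum_l\int\Phi(T_l)\,d\mu_0\le\frac1\lambda\int\hat Y\,d\mu_0\le\frac14 .$$
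So one of the terms, $T=abc$, satisfies
$$\int\Phi(T)\,d(\mu_1-\mu_0)\ge\frac1{8F}. \tag{10}$$

**Step 3: No term distinguishes them well.** We have $0<\|T\|_1\le\|\hat Y\|_1\le C$. Rescale the factors so that $\|a\|_1=\|b\|_1=\|c\|_1\le C$, and truncate each of them at height $\delta^{-2}$. By Markov's inequality, this changes $T$ on a set of volume $O(\delta^2)$. It therefore changes the integral in (10) by $O(\delta)$.

For the truncated term, use the Mellin inversion formula
$$\Phi(T)=\frac12\int_{\mathbb R}\frac{\lambda^{-s}\,a^s\,b^s\,c^s}{\sin\pi s}\,d\omega,\qquad s=\sigma+\mathrm i\omega,\quad 0<\sigma<1,$$
with the convention $0^s=0$. Take $\sigma=1/\log(1/\delta)\le\frac12$. Then $|a^s|,|b^s|,|c^s|\le e^2$ and $|\lambda^{-s}|\le C$. Moreover,
$$|\sin\pi s|^2=\sin^2\pi\sigma+\sinh^2\pi\omega\ge4\sigma|\sinh\pi\omega|,$$
so $\int|\sin\pi s|^{-1}d\omega\le C\sigma^{-1/2}$. Applying (8) for each $\omega$ and comparing with (10), we find that (9) implies
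$$\frac1{8F}\le C\delta^{1/4}\log(1/\delta). \tag{11}$$

Finally, take $\delta=(\beta_1/(F\log F))^4$. For a sufficiently small constant $\beta_1>0$, inequality (11) fails for every $F\ge2$. Hence no sum of $F$ terms satisfies (9), and
$$E_p(F)\ge\beta_0\delta^{2+1/p}=\beta\,(F\log F)^{-8-4/p}.\qquad∎$$
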